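# The Statistical Price of Guaranteeing that Local Differential Privacy Never Adds Conditional Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

Makhlouf, Stefanović, Arcolezi and Palamidessi proved that obfuscating a binary sensitive attribute with randomized response never creates or reverses conditional statistical disparity. Their learner takes a majority vote in each cell of a table of exact frequencies. We ask whether a learner that must generalize can offer the same guarantee, and at what cost. Empirical risk minimization fails, even for thresholds and with unlimited data. Nevertheless, every class of finite VC dimension has a learner that satisfies the guarantee with high probability, on every training set and at every privacy level. For fixed VC dimension, we determine the number of samples needed for excess error $\alpha$ up to logarithmic factors. It is $\min\{s,1/\alpha\}/\alpha^2$, where $s$ is a star number of the class. The guarantee therefore either keeps the usual rate $n^{-1/2}$ or slows it to $n^{-1/3}$. Linear classifiers with two features already fall in the second case.

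## 1 Introduction

Models that decide on loans, admissions or parole are trained on personal records. Local differential privacy (LDP) lets each person randomize a sensitive attribute before releasing it. Since the trained model is later applied to true attributes, it matters whether this randomization can cause unequal treatment.

Makhlouf et al. [1, Theorem 4.1] gave a reassuring answer for randomized response (RR). At every value of the non-sensitive attributes, the disparity of the model trained on obfuscated data lies between zero and that of the baseline model. We call this the *sandwich property*. Their proof assumes a separate majority vote in each cell, and it identifies obfuscated frequencies with their expectations. With a rich feature space, however, most cells contain no training record. *Can a learner that generalizes have the sandwich property, and how much data does it need?*

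We answer both questions. Let $\mathcal F$ be a class of VC dimension $d$. Ordinarily, $\Theta(d/\alpha^2)$ samples are needed to come within $\alpha$ of the best error in $\mathcal F$. If the sandwich property is also required, the optimal sample size $n$ satisfies
$$
\Omega\!\left(\frac{d+\min\{s,1/\alpha\}}{\alpha^2}\right)\le n\le \tilde O\!\left(\frac{d\,\min\{s,1/\alpha\}}{\alpha^2}\right),
$$
where $s$ is a combinatorial parameter of $\mathcal F$ and $\tilde O$ hides logarithmic factors. For one linear classifier per group, the answer is $\tilde\Theta(d/\alpha^3)$. Below a constant multiple of $d/\alpha^3$, every accurate learner for that class lets RR reverse some disparity with probability at least $0.8$. The proofs are in Appendix A.

## 2 Related Work

**Local differential privacy and fairness.** The effect of obfuscated attributes on fairness was studied experimentally in [2, 3] and formally in [1], which is the closest earlier work. Mozannar et al. [4] learn fair predictors from privatized attributes. Ghoukasian and Asoodeh [5] design mechanisms that minimize the unfairness of the released data, and Dufraiche et al. [6] correct the bias that LDP causes in risk minimization. To our knowledge, the sandwich property has not been studied as a requirement on the learner.

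**Learning theory.** Our question is analogous to monotone learning [7], where more data must never increase the risk. The parameter $s$ adapts the star number of Hanneke and Yang [8]. We also borrow its use to control disagreement regions, and the idea of abstaining on them [9].

Each stage of our learner solves a problem resembling omniprediction [10, 11, 12]. It uses online multi-objective optimization [13] with a second-order potential as in [14]. That a small abstention margin gives fast rates was shown in [15], and noise processes that couple privacy levels appear in [16]. Our additional difficulty is that decisions made on very noisy data must remain competitive on much cleaner data.

## 3 Preliminaries and Notation

The non-sensitive attribute $X$ takes values in a countable set $\mathcal X$. Countability only avoids measurability issues. We encode the sensitive attribute $A$ and the outcome $Y$ by $\pm1$.

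### 3.1 The framework

A classifier is a map $f:\mathcal X\times\{\pm1\}\to\{\pm1\}$, with error $\mathrm{err}_P(f)=P[f(X,A)\ne Y]$. A learner $\mathcal A$ is a randomized map from $n$ records $(x_i,a_i,y_i)$ to a classifier.

As in [1], the same learner produces the baseline model $\mathcal M=\mathcal A(S)$ and the LDP model $\mathcal M'=\mathcal A(S')$, where $S'$ is the training set $S$ with obfuscated attributes. It is not told the privacy level. Both models are evaluated on true attributes.

**Definition 1 (Accuracy).** A learner is *$\alpha$-accurate* for $\mathcal F$ if, for every distribution $P$ and $S\sim P^n$,
$$\mathbb E\,\mathrm{err}_P(\mathcal A(S))\le\inf_{f\in\mathcal F}\mathrm{err}_P(f)+\alpha .$$

The output need not belong to $\mathcal F$. Throughout, $\mathcal F$ has VC dimension $2\le d<\infty$.

### 3.2 Local Differential Privacy

RR [17] reports the true attribute with probability $e^\varepsilon/(e^\varepsilon+1)$ and flips it otherwise, independently across records. It satisfies $\varepsilon$-LDP. We index it by $\rho=\tanh(\varepsilon/2)$, so that
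$$\mathbb E[\mathrm{RR}_\rho(a)]=\rho a,\qquad \mathrm{RR}_\lambda\circ\mathrm{RR}_\rho=\mathrm{RR}_{\lambda\rho}\ \text{ in law.}$$
We write $P_\rho$ for the obfuscated version of $P$.

### 3.3 Fairness

Every classifier decomposes as $f(x,a)=b_f(x)+a\,g_f(x)$, where $(b_f(x),g_f(x))$ is $(\pm1,0)$ or $(0,\pm1)$. The value $g_f(x)$ is the conditional statistical disparity $\mathrm{CSD}_x$ of [1]. Write $f'\preceq f$ if $g_{f'}(x)\in\{0,g_f(x)\}$ for all $x$. The conclusion of [1, Theorem 4.1] is exactly $\mathcal M'\preceq\mathcal M$.

**Definition 2 (Sandwich property).** A learner is *$\delta$-sandwiching* if, for every training set $S$ and every $\rho\in(0,1)$, the models $\mathcal M=\mathcal A(S)$ and $\mathcal M'=\mathcal A(\mathrm{RR}_\rho(S))$ can be coupled so that $\mathcal M'\preceq\mathcal M$ with probability at least $1-\delta$.

In particular, for every $x$ and each direction $\gamma=\pm1$,
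$$\mathbb P[g_{\mathcal M'}(x)=\gamma]\le\mathbb P[g_{\mathcal M}(x)=\gamma]+\delta.\tag{1}$$
Our lower bounds use only (1).

Some slack is necessary. If $\delta=0$, apply (1) to the attribute vector that minimizes its right side. Since RR reaches every attribute vector, the probability cannot depend on the training attributes at all.

Let $n_{\mathcal F}(\alpha,\delta)$ be the least $n$ for which an $\alpha$-accurate, $\delta$-sandwiching learner exists.

## 4 Quantitative Analysis of the Price of the Sandwich Property

The price depends on whether $\mathcal F$ can make isolated exceptions to a pattern of discrimination.

**Definition 3 (Stars).** A *star of size $k$* consists of points $x_1,\dots,x_k$, signs $\gamma_1,\dots,\gamma_k\in\{\pm1\}$ and classifiers $f_1,\dots,f_k\in\mathcal F$ such that
$$g_{f_i}(x_j)\ne\gamma_j\iff i=j.$$
The *disparity star number* $s\in\{1,2,\dots,\infty\}$ is the supremum of the sizes of stars.

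An *$r$-fold star of size $k$* consists of $rk$ distinct points $x_{l,j}$ with signs $\gamma(x_{l,j})$, and a classifier $f_h\in\mathcal F$ for each $h\in[k]^r$, such that $g_{f_h}(x_{l,j})\ne\gamma(x_{l,j})$ exactly when $j=h_l$. It is *reversing* if $g_{f_h}=-\gamma$ at those points.

The points of a star of size $k\ge3$ are distinct. Indeed, if $x_1=x_2$, then $f_3$ forces $\gamma_1=\gamma_2$, contradicting the condition on $f_1$. Such a star is therefore a $1$-fold star.

### 4.1 Impact of LDP on learners with few samples

**Theorem 4.1 (Lower bound).** Suppose $\mathcal F$ has an $r$-fold star of size $k$, where $40\le k\le1/(20\alpha)$. Let $80\alpha\le\rho\le1/2$, and consider an $\alpha$-accurate learner with
$$n\le\frac{rk}{2000\rho^2}.$$
Then there are a distribution $P$ with $X\perp A$, a point $x$ and a sign $\gamma$ such that, for $S\sim P^n$,
$$\mathbb P[g_{\mathcal M'}(x)=\gamma]-\mathbb P[g_{\mathcal M}(x)=\gamma]\ge0.35 .$$
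If the star is reversing, they can be chosen so that, under every coupling, $g_{\mathcal M}(x)=-\gamma$ and $g_{\mathcal M'}(x)=\gamma$ with probability at least $0.8$.

**Discussion.** At $\rho=80\alpha$, accuracy already forces the learner to discriminate at almost all points of the star. It cannot yet locate the exceptions, which it must respect when trained on the original data.

The bound is not confined to strong privacy. If (1) holds on all training sets for one fixed $\rho_0$, it holds for $\rho_0^i$ with slack $i\delta$. The same lower bound thus applies at any single $\varepsilon$, once $\alpha$ is small and $\delta\le c/\ln(1/\alpha)$, with constants depending on $\varepsilon$.

### 4.2 A learner with the sandwich property

The learner further obfuscates its own data until the attributes carry almost no signal. It then lowers this extra noise in stages and never withdraws a disparity it has adopted. The starting level is chosen so that a run on $S'$ is an initial part of a run on $S$.

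Fix an integer $L\ge2$ and a batch size $m$. Put
$$\theta=2^{-L},\quad T=\ln\tfrac1\theta,\quad \kappa=\min\{s,\tfrac1\theta\},\quad N=(2m+1)^d,$$
$$\ell=\ln\frac{48N}{\theta^3},\qquad \eta=\frac{\theta}{216},\qquad \beta=\frac{\ell}{\eta m}.$$
Take $m$ large enough that
$$\beta\le\theta/\kappa\qquad\text{and}\qquad4(mT+1)Ne^{-m\theta^2/2}\le\delta.\tag{2}$$
Split the $n=(L+3)m$ records by position into a cover batch, a gate batch, and batches $0,\dots,L$.

**Step 1: Cover.** Let $\mathcal F_0$ contain one member of $\mathcal F$ for each pattern of predictions on the inputs $(x_i,\pm1)$ of the cover batch. By Sauer's lemma, $|\mathcal F_0|\le N$. This step ignores the recorded sensitive attributes.

**Step 2: Gate.** Flip each attribute of the gate batch at the jumps of an independent Poisson process of rate $1/2$. At time $t$, the attributes $a_i(t)$ have undergone $\mathrm{RR}_{e^{-t}}$. Let
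$$O=\Big\{t\ge0:\ \max_{f\in\mathcal F_0}\Big|\frac1m\sum_i a_i(t)\,y_i\,g_f(x_i)\Big|\ge2\theta\Big\}.$$

If $O\cap[0,T]$ is empty, the gate is *closed*. In that case, output the attribute-blind classifier $x\mapsto f(x,a_0)$, with $f\in\mathcal F_0$ and $a_0=\pm1$, that has least error on the gate batch.

Otherwise set
$$\lambda_0=e^{-\sup(O\cap[0,T])},\qquad\lambda_j=2^j\lambda_0,\qquad u_j=1/\lambda_j,$$
and let $J\le L$ be the last index with $\lambda_J\le1$.

**Step 3: Stages $j=0,\dots,J$.** The learner maintains three objects:

- a set $U_j$ of points whose decision is not yet frozen, with $U_0=\mathcal X$;
- a *shadow* $f^j$ of each $f\in\mathcal F_0$, with $f^0=f$;
- a set $V_j\subseteq\mathcal F_0$ of *watched* classifiers, with $V_0=\mathcal F_0$ if $s\le1/\theta$ and $V_0=\emptyset$ otherwise.

Let $G=\{1,1+\theta,\dots,2\}$. An *action* is a triple $\omega=(b,\gamma,\tau)$ with $b,\gamma\in\{\pm1\}$ and $\tau\in G\cup\{\infty\}$. At level $u\lambda_j$ it predicts $\gamma a$ if $\tau\le u$, and $b$ otherwise. A *plan* assigns an action to every point. On a record $(x,a,y)$, define
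$$v_u(f)=y\,b_f(x)+u\,ay\,g_f(x),\qquad v_u(\omega)=\begin{cases}u\gamma ay&\text{if }\tau\le u,\\ by&\text{otherwise.}\end{cases}$$
The factor $u$ extrapolates from level $\lambda_j$ to level $u\lambda_j$.

Let $\iota=\mathbf 1[x\in U_j,\ \tau<\infty]$. For $f\in\mathcal F_0$, the *basic events* are the following sets of pairs $(x,\omega)$:
$$E_{f,1}=\{\iota=1,\ g_f(x)\ne\gamma\},\qquad E_{f,2}=\{\iota=1,\ g_f(x)=-\gamma\}.$$
Table 1 lists the *tests* of the stage, which are functions of $(\omega,x,a,y)$.

**Table 1: Tests.** Here $f\in\mathcal F_0$ and $u\in G$. The set $E$ is an intersection of two unions of basic events, written with $k\le4N$ basic events in total.

| Test $z$ | Value | Size $k_z$ |
|---|---|---|
| $\mathrm{now}_{f,u}$ | $\mathbf 1[x\in U_j]\,(v_u(f^j)-v_u(\omega)-2\theta)$ | $1$ |
| $\mathrm{end}_f$ | $\iota\,(v_2(f^j)-v_2(\omega)-\theta)$ | $1$ |
| $\mathrm{slope}_f$ | $\iota\,(g_{f^j}(x)-\gamma)\,ay$ | $1$ |
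| $\mathrm{mass}_E$ | $-\mathbf 1_E\,\gamma ay$ | $k$ |
| $\mathrm{cost}_{E,u}$ | $\mathbf 1_E\,(v_u(\omega)-by-3\gamma ay)$ | $k$ |

**Lemma 4.1 (Planning).** There is a randomized procedure that takes the tests and $m$ records and returns a distribution $\Pi$ over plans and a number $\hat z$ for each test, with the following property. Suppose the records are i.i.d. from $Q$, and let $\bar z$ be the mean of $z$ for a plan drawn from $\Pi$ and a fresh record from $Q$. With probability at least $1-\theta^2$, every test satisfies
$$\bar z\le2k_z\beta,\qquad\frac{3\hat z-3k_z\beta}{2}\le\bar z\le\frac{\hat z+3k_z\beta}{2}.\tag{3}$$

Stage $j$ proceeds as follows.

1. Apply $\mathrm{RR}_{\lambda_j}$ to batch $j$, run this procedure, and draw a plan. Let $R_j=\{x\in U_j:\tau(x)<\infty\}$.
2. Set $V_{j+1}=\{f\in V_j:\widehat{\mathrm{slope}}_f>-7\beta\}$ and $B_j=\bigcup_{f\in V_{j+1}}E_{f,1}$.
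3. *Trim* the plan by resetting $\tau(x)$ to $\infty$ whenever $(x,\omega(x))\in B_j$.
4. If $j<J$, freeze the decision $\gamma(x)a$ at each $x\in U_j$ that still has $\tau(x)<\infty$. The remaining points form $U_{j+1}$.
5. If $j<J$, update the shadows. For $f\in V_{j+1}$, keep $f^{j+1}=f$. For every other $f$, let $f^{j+1}$ equal $\gamma(x)a$ on $R_j$ and $f^j$ elsewhere.

By induction, *every shadow agrees with all frozen decisions*. Trimming ensures this for watched classifiers, and the update ensures it for the others.

**Step 4: Output.** Use the frozen decisions outside $U_J$. On $U_J$, use the trimmed plan of stage $J$ with $u=u_J\in[1,2)$.

The next lemma shows that trimming is cheap. It is the only place where the analysis uses the definition of a star.

**Lemma 4.2 (Trimming).** If (3) holds at stage $j$, then for every $u\in G$ the mean of $\mathbf 1_{B_j}(v_u(\omega)-by)$, under the untrimmed plan, is at most $(12L+56)\theta$.

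**Theorem 4.2 (Upper bound).** Under (2), the learner is $\delta$-sandwiching and $C_0L\theta$-accurate for $\mathcal F$, where $C_0$ is an absolute constant.

### 4.3 The sample complexity

Combining the two bounds gives our main result.

**Theorem 4.3 (Price of the sandwich property).** There are absolute constants $c,C,\alpha_0>0$ such that, for every $\mathcal F$, all $\alpha\le\alpha_0$ and all $0<\delta\le1/3$,
$$c\,\frac{d+\min\{s,1/\alpha\}}{\alpha^2}\ \le\ n_{\mathcal F}(\alpha,\delta)\ \le\ C\,\frac{d\,\min\{s,1/\alpha\}}{\alpha^2}\,\ln^5\frac{d}{\alpha\delta}.$$

**Discussion.** For a fixed class, and up to logarithmic factors, the best excess error is $n^{-1/2}$ if $s<\infty$ and $n^{-1/3}$ if $s=\infty$. No other exponent occurs. The failure probability enters only through logarithms. The upper bound needs neither independence of $X$ and $A$ nor the uniform discrimination assumption of [1].

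## 5 Examples and Discussion

### 5.1 A synthetic dataset

Let $X\in\{1,2,3\}$ and $A$ be independent and uniform. Let $\mathcal F$ consist of one threshold per group, accepting the values above it. Table 2 gives a distribution and its optimal threshold rules, computed exactly.

**Table 2: Mean of $Y$ in each cell, before and after RR with $\varepsilon=\ln3$.**

| Group | $x=1$ | $x=2$ | $x=3$ | Accepted values |
|---|---|---|---|---|
| $A=1$ | $0.3$ | $-0.2$ | $0.7$ | $1,2,3$ |
| $A=-1$ | $-0.7$ | $0.2$ | $-0.3$ | none |
| $A'=1$ | $0.05$ | $-0.1$ | $0.45$ | $3$ |
| $A'=-1$ | $-0.45$ | $0.1$ | $-0.05$ | $2,3$ |

Obfuscation changes $\mathrm{CSD}_2$ from $1$ to $-1$. Both optima are unique, with an error gap of at least $1/240$. Hence every $\alpha$-accurate learner with outputs in $\mathcal F$ produces this reversal with probability at least $1-480\alpha$, whatever the sample size. Outputs outside $\mathcal F$ are therefore necessary in Theorem 4.3.

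### 5.2 Standard classes

**One threshold per group.** Here $g_f$ is plus or minus the indicator of an interval. Suppose $x_1<x_2<x_3$ formed a star. Then $f_3$ would give $\gamma_1=\gamma_2$, and $f_2$ would give $g_{f_2}(x_2)=\gamma_1$, a contradiction. So $s\le2$, and $n_{\mathcal F}=\tilde\Theta(\alpha^{-2})$.

**Linear classifiers in two features and $A$.** Take $x_j=(j,j^2)$ for $j\in[k]$. The rules
$$f_i(x_j,a)=\operatorname{sign}\Big(a+1+\frac{1/2-(j-i)^2}{k^2}\Big)$$
are linear, with disparity $0$ at $x_i$ and $1$ at the other points. So $s=\infty$, and $n_{\mathcal F}=\tilde\Theta(\alpha^{-3})$.

**One linear classifier per group on $\mathbb Z^{2r}$.** Here $d=4r+2$. Take the points $(t,t^2,\dots,t^{2r})$ for $t\in[rk]$. The rule
$$a\cdot\operatorname{sign}\Big(\prod_{l=1}^r(t-t_l)^2-\tfrac12\Big)$$
has disparity $-1$ at $t_1,\dots,t_r$ and $1$ at the other points. This gives reversing $r$-fold stars of every size. Theorems 4.1 and 4.3 yield $n_{\mathcal F}=\tilde\Theta(d/\alpha^3)$, so the joint dependence on $d$ and $\alpha$ in the upper bound is attained.

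## 6 Conclusion

The sandwich property of [1] can be enforced for every learnable class, although minimizing the error within the class can violate it. Its price in samples is governed by the disparity star number and, up to logarithms, is at most a factor $1/\alpha$.

The results concern conditional disparity and one binary attribute. Our learner is not computationally efficient, and for a general class the bounds differ by up to a factor $d$ besides logarithms. Closing that gap and finding an efficient reduction to ordinary learning remain open.

## A Appendix: Proofs

We use two classical facts.

- **VC inequality** [18, Chapter 3]. If a family of sets has at most $K$ traces on any $m$ points, the expected supremum of the absolute difference between empirical and true probabilities is $O(\sqrt{\ln(2K)/m})$.
- **Minimax bound** [19, Chapter 14]. For $d\ge2$ and $\alpha$ below an absolute constant, every $\alpha$-accurate learner needs $\Omega(d/\alpha^2)$ samples.

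### Proof of Theorem 4.1

For $h\in[k]^r$, call the $r$ points $x_{l,h_l}$ *hidden* and the others *ordinary*. Under $P^h$, let $X$ be uniform on the star and let $A$ be uniform and independent of $X$. Set $Y=A\gamma(X)$ at ordinary points and $Y=-A\gamma(X)$ at hidden points. Write $\mathbb P_h$ for probabilities when $S$ is drawn from $P^h$.

The classifier $f_h$ is correct at ordinary points, and errs for at most one value of $a$ at each hidden point. Thus $\mathrm{err}_{P^h}(f_h)\le1/(2k)$, and this error is zero for a reversing star.

*Baseline model.* Disparity $\gamma(x)$ at a hidden point $x$ costs error $1/(rk)$. Accuracy gives
$$\frac1r\sum_{x\text{ hidden}}\mathbb P_h[g_{\mathcal M}(x)=\gamma(x)]\le\frac12+k\alpha\le0.55.\tag{4}$$
Any disparity other than $-\gamma(x)$ costs at least $1/(2rk)$. So, for a reversing star,
$$\frac1r\sum_{x\text{ hidden}}\mathbb P_h[g_{\mathcal M}(x)=-\gamma(x)]\ge1-2k\alpha\ge0.9.\tag{5}$$

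*LDP model.* Every classifier satisfies $\mathrm{err}_{P^h_\rho}=(1-\rho)/2+\rho\,\mathrm{err}_{P^h}$. Accuracy on $P^h_\rho$ therefore gives $\mathbb E\,\mathrm{err}_{P^h}(\mathcal M')\le1/(2k)+\alpha/\rho$. Each ordinary point with $g_{\mathcal M'}(x)\ne\gamma(x)$ costs at least $1/(2rk)$. The probability of this event, averaged over the $r(k-1)$ ordinary points, is thus at most
$$\frac{1+2k\alpha/\rho}{k-1}\le\frac{1+k/40}{k-1}<0.06.$$

Choose $h$, $l$ and $j\ne h_l$ uniformly, and obtain $h'$ by replacing $h_l$ with $j$. The laws $P^h_\rho$ and $P^{h'}_\rho$ differ at two points, and their KL divergence is
$$\frac{2\rho}{rk}\ln\frac{1+\rho}{1-\rho}\le\frac{6\rho^2}{rk}.$$
By Pinsker's inequality, their $n$-fold products are within $\sqrt{3/2000}<0.04$ in total variation.

The point $x_{l,j}$ is ordinary for $h$ and hidden for $h'$, and the pair $(h',l)$ is uniform. Hence the average of $\mathbb P_{h'}[g_{\mathcal M'}(x)=\gamma(x)]$ over $h'$ and its hidden points is at least $0.9$.

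Comparing with (4) proves the first claim. For a reversing star, (5) gives a distribution and a point at which the two probabilities sum to at least $1.8$. Both events then occur with probability at least $0.8$ under any coupling. ∎

### Proof of Lemma 4.1

*Weights.* Give test $z$ the weight $w_z=e^{-k_z\ell}$. There are at most $k(2N)^k\le(4N)^k$ descriptions $E$ of size $k$, and $|G|+2\le2/\theta$. So there are at most $(2/\theta)(4N)^k$ tests of size $k$, and
$$\sum_zw_z\le\frac2\theta\sum_{k\ge1}\Big(\frac{\theta^3}{12}\Big)^k\le\frac{\theta^2}3.$$

*A good action for a known law.* Fix $x$ and a law $\nu$ of $(A,Y)$. Put $\sigma=\mathbb E_\nu Y$ and $D=\mathbb E_\nu AY$. Choose
$$b=\operatorname{sign}\sigma,\qquad\gamma=\operatorname{sign}D,\qquad\tau=\min\{u\in G:u|D|\ge|\sigma|+\theta\},$$
with $\operatorname{sign}0=1$ and $\min\emptyset=\infty$.

For $u\in G$, every classifier has $\mathbb E_\nu v_u(f)\le\max\{|\sigma|,u|D|\}$. The action attains this maximum if $\tau\le u$, and is within $\theta$ of it otherwise. Also, $\tau<\infty$ implies $|D|\ge\theta/2$, and $\mathbb E_\nu[v_u(\omega)-bY]\le2|D|$.

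Consequently, at this action and this $x$, each test either vanishes identically or has mean at most $-\theta/2$. All tests are bounded by $6$ in absolute value. Since $e^{w+2w^2}\le1+w+3w^2$ for $|w|\le1/36$, and $108\eta=\theta/2$, we get
$$\mathbb E_\nu\,e^{\eta z+2\eta^2z^2}\le1\quad\text{for every test }z.\tag{6}$$

*The procedure.* Process the records in order, writing $z_i$ for the value of test $z$ in round $i$. Before round $t$, set
$$W_z=w_z\exp\sum_{i<t}(\eta z_i+2\eta^2z_i^2).$$
For each $x$, consider the finite game between $\omega$ and $(a,y)$ with payoff $\sum_zW_z(e^{\eta z+2\eta^2z^2}-1)$. By (6) and the minimax theorem, some mixed action $\pi_t(x)$ makes its expectation nonpositive for every $(a,y)$. In round $t$, play an action drawn from $\pi_t(x_t)$.

Return $\hat z=\frac1m\sum_tz_t$. To draw a plan from $\Pi$, choose $t$ uniformly and then draw $\omega(x)\sim\pi_t(x)$ independently for each $x$. Thus $\bar z=\frac1m\sum_t\mathbb E_tz_t$, where $\mathbb E_t$ conditions on the earlier rounds.

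*Analysis.* Put $q_z=\frac1m\sum_tz_t^2$. The sum $\sum_zW_z$ is a supermartingale starting at no more than $\theta^2/3$. By Markov's inequality, except with probability $\theta^2/3$, it ends below $1$. Then
$$\hat z+2\eta q_z\le k_z\beta\quad\text{for all }z.$$

Since $e^{w-w^2}\le1+w$ for $|w|\le1/2$, the two processes
$$\exp\sum_t\big(\pm\eta(z_t-\mathbb E_tz_t)-\eta^2z_t^2\big)$$
are also supermartingales. Except with probability $2\sum_zw_z\le2\theta^2/3$, they give $|\hat z-\bar z|\le\eta q_z+k_z\beta$ for all $z$.

Together these bounds imply $\hat z\le k_z\beta$ and $|\hat z-\bar z|\le(3k_z\beta-\hat z)/2$, from which (3) follows. ∎

### Proof of Lemma 4.2

Assume $B_j\ne\emptyset$, so that $s=\kappa\le2^L$. Choose a minimal family $f_1,\dots,f_k\in V_{j+1}$ with $B_j=\bigcup_iE_{f_i,1}$. By minimality, each $E_{f_i,1}$ contains a pair $(x_i,\omega_i)$ belonging to none of the others. The points $x_i$, the directions of the actions $\omega_i$, and the $f_i$ form a star. Hence $k\le\min\{s,N\}$ and $k\beta\le\theta$.

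Let $\mu(E)$ be the mean of $\mathbf 1_E\gamma ay$. A watched classifier equals its shadow, so
$$\mathrm{slope}_{f_i}=-(\mathbf 1_{E_{f_i,1}}+\mathbf 1_{E_{f_i,2}})\,\gamma ay.$$
Its estimate exceeds $-7\beta$. By (3), $\mu(E_{f_i,1})+\mu(E_{f_i,2})\le12\beta$.

These $2k$ basic events have union $B_j$. Merge them in pairs, in at most $L+1$ rounds, using
$$\mu(E\cup E')=\mu(E)+\mu(E')-\mu(E\cap E').$$
Each correction $-\mu(E\cap E')$ is the mean of a mass test. The sizes of the tests in one round sum to at most $2k$, so by (3) a round adds at most $4k\beta$. Thus
$$\mu(B_j)\le12k\beta+4(L+1)k\beta\le(4L+16)\theta.$$

Finally, the cost test for $B_j\cap B_j$ has size $4k$. The required mean is therefore at most $3\mu(B_j)+8k\beta\le(12L+56)\theta$. ∎

### Proof of Theorem 4.2

**Sandwich property.** Fix $S$ and $\rho$, and put $t_0=\ln(1/\rho)$. Primes refer to the run on $S'$. Both runs have the same $\mathcal F_0$.

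Use one trajectory $a(t)$ for the gate batch. The run on $S$ uses the times $[0,T]$. The run on $S'$ receives $a(t_0)$ as its obfuscated attributes and uses the times $[t_0,t_0+T]$. By the Markov property, both runs have the correct law.

Let $I=[\max\{T,t_0\},\,t_0+T]$, an interval of length at most $T$. For $t\ge T$, each average in the definition of $O$ has expectation at most $\theta$ in absolute value. Hoeffding's inequality gives $\mathbb P[t\in O]\le2Ne^{-m\theta^2/2}$.

After the first time in $O\cap I$, the trajectory stays constant for time $1/m$ with probability $e^{-1/2}>1/2$. Bounding the expected time spent in $O$ during $I+[0,1/m]$ from both sides gives
$$\frac1{2m}\,\mathbb P[O\cap I\ne\emptyset]\le\Big(T+\frac1m\Big)2Ne^{-m\theta^2/2}.$$
By (2), $O\cap I$ is empty with probability at least $1-\delta$. Assume that it is.

If the gate of the primed run is closed, then $g_{\mathcal M'}\equiv0$ and $\mathcal M'\preceq\mathcal M$. Otherwise $O\cap[t_0,t_0+T]=O\cap[t_0,T]$ is nonempty, so it has the same supremum as $O\cap[0,T]$. Hence $\lambda_j'=\lambda_j/\rho$ and $J'\le J$.

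For $j\le J'$, the primed run sees batch $j$ through $\mathrm{RR}_{\lambda'_j}\circ\mathrm{RR}_\rho=\mathrm{RR}_{\lambda_j}$. Given the trajectory, we can therefore couple these noisy batches, and the coins used on them, to be identical. A trimmed plan depends only on the noisy batch, the coins and the current state, so the trimmed plans agree through stage $J'$.

If $J'<J$, every disparity of $\mathcal M'$ is frozen in $\mathcal M$. If $J'=J$, the same final plan is read at $u'_J=\rho u_J\le u_J$. In both cases $\mathcal M'\preceq\mathcal M$.

**Accuracy.** Let the records be i.i.d. from $P$, and write $C(f)=\mathbb E_P[Yf(X,A)]=1-2\,\mathrm{err}_P(f)$. By (2), $m\ge216\,\ell/\theta^2$.

The disagreement sets of pairs in $\mathcal F$ have at most $N^2$ traces on $m$ points. By the VC inequality, passing from $\mathcal F$ to $\mathcal F_0$ costs $O(\theta)$ in expectation. Condition on the cover batch and fix $f\in\mathcal F_0$. It suffices to prove $\mathbb E[C(f)-C(\mathcal M)]=O(L\theta)$.

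*Closed gate.* Let $\xi$ be the largest deviation between empirical and true means, on the gate batch, among the functions $AYg_{f'}(X)$ and $Yf'(X,\pm1)$ with $f'\in\mathcal F_0$. Hoeffding's inequality gives $\mathbb E\xi=O(\theta)$. If the gate is closed, then $0\notin O$, so
$$C(f)\le\max_{a_0=\pm1}\mathbb E[Yf(X,a_0)]+2\theta+\xi\le C(\mathcal M)+2\theta+3\xi.$$

*Open gate.* Condition also on the gate batch and its trajectory. Given the earlier stages, the noisy batch $j$ is i.i.d. from $P_{\lambda_j}$. For every set $W\subseteq\mathcal X$ and classifier $f'$,
$$\mathbb E_{P_{\lambda_j}}[\mathbf 1_W(X)\,v_{u_j}(f')]=\mathbb E_P[\mathbf 1_W(X)\,Yf'(X,A)].\tag{7}$$

Decompose
$$C(f)-C(\mathcal M)=\sum_{j<J}\big(C(f^j)-C(f^{j+1})\big)+\big(C(f^J)-C(\mathcal M)\big).$$
For $0\le j\le J$, let $\Delta_j$ be the conditional expectation of the $j$th term, given everything before the plan of stage $j$ is drawn. Then $|\Delta_j|\le2$.

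The event that (3) fails at some stage has probability at most $(L+1)\theta^2$. It contributes at most $2(L+1)^2\theta^2=O(\theta)$ to $\mathbb E\sum_j\Delta_j$. We now bound $\sum_j\Delta_j$ outside this event.

Let $j<J$, so that $u_j\ge2$. If $f\in V_{j+1}$, then $\Delta_j=0$. Otherwise the shadow becomes $\gamma(x)a$ on $R_j$. By (7), linearity in $u$, and (3),
$$\Delta_j\le\overline{\mathrm{end}}_f+\theta+(u_j-2)\,\overline{\mathrm{slope}}_f\le3\theta+(u_j-2)\,\overline{\mathrm{slope}}_f,$$
where the tests are those of stage $j$. We bound the sum of the slope terms in two cases.

- If $V_0=\emptyset$, then $\beta\le\theta^2$. Since $\sum_ju_j\le2/\theta$, the sum is at most $4\beta/\theta\le4\theta$.
- If $V_0=\mathcal F_0$, there are no slope terms unless $f$ ceases to be watched at some stage $i<J$. At that stage its estimate is at most $-7\beta$, so (3) gives $\overline{\mathrm{slope}}_f\le-2\beta$. At later stages $\overline{\mathrm{slope}}_f\le2\beta$. Since $u_j-2\le2^{i-j}(u_i-2)$ for $j>i$, the sum is at most zero.

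Thus $\sum_{j<J}\Delta_j\le(3L+4)\theta$.

For the last term, $f^J$ and $\mathcal M$ agree outside $U_J$. On $U_J$, apply (7) and round $u_J$ down to $u\in G$. This does not change the condition $\tau\le u_J$, and it changes the difference of values by at most $2\theta$. Trimming replaces $v_u(\omega)$ by $by$ on $B_J$. Hence, by (3) and Lemma 4.2,
$$\Delta_J\le2\theta+\big(\overline{\mathrm{now}}_{f,u}+2\theta\big)+(12L+56)\theta\le(12L+62)\theta.$$
Adding the contributions proves the claim. ∎

### Proof of Theorem 4.3

For the upper bound, take the least $L\ge2$ with $C_0L2^{-L}\le\alpha$. Then $L=O(\ln(1/\alpha))$ and $1/\theta=O(L/\alpha)$, so $\kappa=O(L\min\{s,1/\alpha\})$. Conditions (2) hold with
$$m=\Big\lceil C_1\,\kappa\,d\,\theta^{-2}\ln\frac d{\theta\delta}\Big\rceil$$
for a large absolute constant $C_1$. Theorem 4.2, with $n=(L+3)m$, gives the stated bound.

For the lower bound, take $\alpha_0\le1/800$. The minimax bound gives $n=\Omega(d/\alpha^2)$, which suffices if $s<40$. Otherwise apply Theorem 4.1 with $r=1$, $k=\min\{s,\lfloor1/(20\alpha)\rfloor\}$ and $\rho=80\alpha$. Since $0.35>1/3$, its conclusion contradicts (1) averaged over $S$. Hence
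$$n>\frac{k}{2000\,(80\alpha)^2}=\Omega\Big(\frac{\min\{s,1/\alpha\}}{\alpha^2}\Big).$$
The larger of the two lower bounds is at least half their sum. ∎
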